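# Sharp Policy Transfer for Continuous-Time Reinforcement Learning with Controlled Diffusion: A Relative Entropy Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Lyu proved that a policy learned for one continuous-time reinforcement learning problem remains near-optimal for all nearby problems. Their theorem gives no rate, leaves the diffusion uncontrolled, and needs a compact class of Lipschitz policies. We remove these three restrictions for uniformly elliptic systems with running and terminal costs. With entropy regularization and a smooth source model, the source and target optimality gaps of every Borel policy of bounded entropy are comparable, up to the *square* of the distance between the models. The target need only be measurable, and the distance is a mean-square error along the optimal source trajectories. The proof rests on a Girsanov-type entropy inequality that remains valid when the diffusion matrix changes.

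Without regularization, we obtain a bound that is Hölder in the source gap and linear in the model distance. Both orders in the model distance are optimal. A high-dimensional example shows that the Hölder loss cannot be removed, even for arbitrarily close models.

## 1 Introduction

**Policy transfer.** In reinforcement learning (RL), a policy is often trained on a source model $\theta$, such as a simulator, and then used on a target model $\tilde\theta$. Write $\mathcal E_\theta(\pi)$ for the cost of a policy $\pi$ in $\theta$ minus the optimal cost. Training makes $\mathcal E_\theta(\pi)$ small, whereas the quantity of interest is $\mathcal E_{\tilde\theta}(\pi)$.

**Transfer in continuous time.** Guo and Lyu [5, Theorem 7] showed that if $\pi^{(i)}$ converges to an optimal source policy, then $\mathcal E_{\tilde\theta}(\pi^{(i)})\le\epsilon$ for large $i$ and for $\tilde\theta$ close to $\theta$. They argue by uniform continuity on compact sets of Lipschitz models and Lipschitz policies, with control in the drift only. This leaves two questions open. Does the rate at which $\mathcal E_\theta(\pi^{(i)})$ decays carry over to the target? What does a given model error cost?

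**Our work.** We answer both questions for uniformly elliptic systems in any dimension, with controlled diffusion and Borel policies.

1. With entropy regularization and a smooth source (Theorem 1),
$$\mathcal E_{\tilde\theta}(\pi)+d^2\ \asymp\ \mathcal E_\theta(\pi)+d^2 .$$
Here $d^2$ is the mean-square model error under the optimal source policy, plus the squared Wasserstein distance between the initial laws.
2. With or without regularization, and for a Lipschitz source (Theorem 6),
$$\mathcal E_{\tilde\theta}(\pi)\le C\big(\mathcal E_\theta(\pi)^\kappa+d_\infty\big)$$
for some $\kappa>0$, where $d_\infty$ is a locally uniform distance.
3. The orders $d^2$ and $d_\infty$ are optimal. Without regularization one cannot in general take $\kappa>9/10$, however close the models are (Proposition 8).

Unlike [5], we do not allow degenerate noise or general functionals of the path law. Remark 3 shows that transfer fails in both of these cases once the policy class is not compact.

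**Related work.** Pradhan and Yüksel [14] proved qualitative robustness of optimal policies for nondegenerate diffusions. For linear dynamics with convex costs and uncontrolled noise, the loss of the exact source optimizer is linear in the parameter error [4], and quadratic under further assumptions [1, 18].

The closest quantitative result that we know is due to Reisinger and Zhang [15, Theorem 4.4]. It concerns regularized exit-time problems with controlled diffusion and finitely many actions. It bounds the loss of the exact source optimizer linearly in a Hölder norm of the perturbation. Their policy stability theorem suggests a quadratic bound in that norm, but it does not reach measurable targets, mean-square errors, or arbitrary near-optimal policies.

If the diffusion matrix is neither controlled nor perturbed, Girsanov's theorem gives the entropy inequality that we need. Otherwise the path laws are typically singular. The entropy bounds for marginals of Bogachev, Röckner and Shaposhnikov [2] and of Ren and Wang [16] involve the divergence of the difference of the diffusion matrices, so they do not apply to Borel policies. Proposition 3 involves no such derivative.

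Its proof shares two devices with earlier work. Switching between two dynamics at a fixed fraction of the time is the bi-coupling of [16]. Bounding a coefficient derivative by a dissipation along an auxiliary parabolic flow appears in the Aleksandrov estimate of Loher et al. [12]. We also adapt the differential Harnack estimates of Li and Yau [11] and Hamilton [6]. Our counterexample combines repeated homogenization, in the spirit of [13, 17], with von Neumann's majority amplification [20].

**Organization of the paper.** Section 2 gives the transfer theorems, and Section 3 discusses their sharpness. Section 4 proves the lemmas and propositions. The appendix states the results quoted from the literature.

**Notation.** $H(\cdot|\cdot)$ is relative entropy, $W_2$ is the 2-Wasserstein distance, and $\mathcal L(X)$ is the law of $X$. We write $A:B=\operatorname{tr}(AB)$ and $m(\phi)=\int\phi\,dm$. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

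## 2 Transfer learning between RL problems

Fix a horizon $T$, constants $0<\lambda\le\Lambda$, a Polish action space $U$ with a reference probability $\varpi$, a temperature $\tau\ge0$, and a terminal cost $g$.

**Assumption 1 (Models).** A model is a tuple $\theta=(b,a,f,\nu)$. The initial law $\nu$ has a finite second moment. The functions $b,a,f$ are Borel on $[0,T]\times\mathbb R^n\times U$, with $|b|,|f|\le\Lambda$ and $\lambda I\preceq a\preceq\Lambda I$.

We use the exploratory formulation of [21]. For $p\in\mathcal P(U)$ put $b(t,x,p)=\int b(t,x,u)\,p(du)$, and likewise for $a$ and $f$. A *controlled process* of $\theta$ is a weak solution of
$$dX_t=b(t,X_t,\pi_t)\,dt+\sqrt{2a(t,X_t,\pi_t)}\,dW_t,\qquad X_0\sim\nu,$$
where $(\pi_t)$ is progressively measurable with values in $\mathcal P(U)$. Its cost is
$$J=\mathbb E\Big[\int_0^T\big(f(t,X_t,\pi_t)+\tau H(\pi_t|\varpi)\big)dt+g(X_T)\Big],$$
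with the entropy term omitted if $\tau=0$. Let $J^*_\theta$ be the infimum over all controlled processes. The *occupation measure* of a controlled process is $m=dt\,m_t$, where $m_t=\mathbb E[\delta_{X_t}\otimes\pi_t]$.

A *policy* is a Borel map $\pi:[0,T]\times\mathbb R^n\to\mathcal P(U)$, used through $\pi_t=\pi(t,X_t)$. A weak solution exists by (A1) in the appendix, but it need not be unique [13]. We set $\mathcal E_\theta(\pi)=J-J_\theta^*$. All statements below hold for every choice of weak solution in each model.

Let $\mathcal A_M$ be the set of policies with $\tau H(\pi(t,x)|\varpi)\le M$ everywhere. It contains all policies if $\tau=0$. It also does so if $U$ is finite, $\varpi$ is uniform and $M\ge\tau\log|U|$.

Regularity is imposed on the source only, through one of the following assumptions.

**Assumption 2 (Lipschitz source).** The functions $b,a,f$ are Lipschitz in $(t,x)$ uniformly in $u$, and $g\in C_b^3$.

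**Assumption 3 (Smooth source).** The functions $b,a,f$ are smooth in $(t,x)$, each derivative is bounded uniformly in $u$, and $g\in C_b^\infty$.

The target $\tilde\theta=(\tilde b,\tilde a,\tilde f,\tilde\nu)$ is any model satisfying Assumption 1. Put
$$\Delta=|\tilde b-b|+|\tilde a-a|+|\tilde f-f| .$$

### 2.1 Transfer learning with entropy regularization

Let $\tau>0$. The source then has an optimal policy $\pi^*$, given in Lemma 2. Let $m^*$ be its occupation measure in the source, and define
$$d(\theta,\tilde\theta)^2=m^*(\Delta^2)+W_2(\nu,\tilde\nu)^2 .$$

**Theorem 1 (Quadratic transfer).** *Let $\tau>0$ and $M<\infty$, and let $\theta$ satisfy Assumptions 1 and 3. There is a constant $C$ such that, for every target $\tilde\theta$ and every $\pi\in\mathcal A_M$,*
$$\mathcal E_{\tilde\theta}(\pi)\le C\big(\mathcal E_\theta(\pi)+d(\theta,\tilde\theta)^2\big),\qquad
\mathcal E_{\theta}(\pi)\le C\big(\mathcal E_{\tilde\theta}(\pi)+d(\theta,\tilde\theta)^2\big).$$
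*The constant depends only on $n,T,\lambda,\Lambda,\tau,M$ and the bounds in Assumption 3.*

The proof has three ingredients. The first is a standard verification identity, applied to the source value function along target trajectories.

**Lemma 2 (Cost identity).** *Let $\tau\ge0$, and let $\theta$ satisfy Assumptions 1 and 2. There is $V\in C_b^{1,2}$ with $V(T,\cdot)=g$ such that the functions*
$$q=\partial_tV+a:D^2V+b\cdot\nabla V+f,\qquad \ell(t,x,p)=\int q(t,x,u)\,p(du)+\tau H(p|\varpi)$$
*satisfy $\inf_p\ell(t,x,p)=0$, and $J^*_\theta=\nu(V(0,\cdot))$. Every controlled process of $\tilde\theta$ satisfies*
$$J=\tilde\nu(V(0,\cdot))+\mathcal K+m(\mathsf e),\qquad \mathcal K:=\mathbb E\int_0^T\ell(t,X_t,\pi_t)\,dt, \tag{2.1}$$
*where $\mathsf e=(\tilde a-a):D^2V+(\tilde b-b)\cdot\nabla V+\tilde f-f$. In particular $|\mathsf e|\le C\Delta$.*

*If $\tau>0$, then $\pi^*=e^{-q/\tau}\varpi$ is an optimal source policy and $\ell(t,x,p)=\tau H(p|\pi^*(t,x))$. If Assumption 3 also holds, the source drift and diffusion matrix under $\pi^*$ belong to $C_b^\infty$.*

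For $\pi\in\mathcal A_M$, the function $\ell^\pi(t,x)=\ell(t,x,\pi(t,x))$ therefore takes values in $[0,M+C]$.

The second ingredient is the main one. Call $X$ an *elliptic process* if
$$dX_t=b_t\,dt+\sqrt{2a_t}\,dW_t$$
with progressively measurable coefficients satisfying $|b_t|\le\Lambda$ and $\lambda I\preceq a_t\preceq\Lambda I$. Call $Y$ a *smooth diffusion* if it is an elliptic process with coefficients $\bar b(t,Y_t)$ and $\bar a(t,Y_t)$, where $\bar b,\bar a\in C_b^\infty$.

**Proposition 3 (Entropy inequality under a change of diffusion).** *Let $Y$ be a smooth diffusion, and let $X$ be an elliptic process with the same initial law. Then*
$$\int_0^TH\big(\mathcal L(X_t)\,|\,\mathcal L(Y_t)\big)\,dt\le C\,\mathbb E\int_0^T\Big(|a_t-\bar a(t,X_t)|^2+|b_t-\bar b(t,X_t)|^2\Big)dt .$$
*The constant depends only on $n,T,\lambda,\Lambda$ and bounds on derivatives of $\bar a,\bar b$.*

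The third ingredient moves the initial law.

**Lemma 4 (Change of initial law).** *Let $Y,\tilde Y$ be smooth diffusions with the same coefficients and with initial laws $\nu,\tilde\nu$. For every Borel $0\le\phi\le1$,*
$$\mathbb E\int_0^T\phi(t,\tilde Y_t)\,dt\le8\,\mathbb E\int_0^T\phi(t,Y_t)\,dt+CW_2(\nu,\tilde\nu)^2 .$$

*Proof of Theorem 1.* Write $d=d(\theta,\tilde\theta)$. Let $\tilde m^*$ be the occupation measure of $\pi^*$ under the source dynamics started from $\tilde\nu$. By Lemma 4, $\tilde m^*(\Delta^2)\le Cd^2$.

Take a controlled process of the target with $\mathcal K<\infty$, and put $\mathsf H=\int_0^TH(m_t|\tilde m_t^*)\,dt$. By the chain rule and convexity, $\mathsf H$ is at most $\mathcal K/\tau$ plus the integrated relative entropy of the state marginals. By Pinsker's inequality,
$$|\tilde a(t,x,p)-a(t,x,\pi^*(t,x))|^2\le2\int\Delta^2\,dp+C\,H(p|\pi^*(t,x)),$$
and the same holds for the drift. Proposition 3 therefore gives
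$$\mathsf H\le C\big(\mathcal K+m(\Delta^2)\big).$$

The variational formula for entropy and the bound $e^y-1\le y+e^{|y|}y^2$ give, for bounded $\phi$ and any $\gamma>0$,
$$|m(\phi)-\tilde m^*(\phi)|\le\gamma\,\mathsf H+\gamma^{-1}e^{\|\phi\|_\infty/\gamma}\,\tilde m^*(\phi^2). \tag{2.2}$$
We apply this to three functions.

First take $\phi=\Delta^2$ and $\gamma$ small. Absorbing the term $\gamma\mathsf H$ yields
$$\mathsf H\le C(\mathcal K+d^2). \tag{2.3}$$

Next take $\phi=\mathsf e$ and $\gamma$ small. The number $J_0=\tilde\nu(V(0,\cdot))+\tilde m^*(\mathsf e)$ does not depend on the control. By (2.1)–(2.3),
$$\tfrac12\mathcal K-Cd^2\le J-J_0\le\tfrac32\mathcal K+Cd^2 .$$
Running $\pi^*$ in the target gives $\mathcal K=0$, and processes with $\mathcal K=\infty$ have infinite cost. Hence $|J^*_{\tilde\theta}-J_0|\le Cd^2$. It follows that $J-J^*_{\tilde\theta}+d^2\asymp\mathcal K+d^2$.

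Finally, let the control be $\pi\in\mathcal A_M$, so that $\mathcal K=m(\ell^\pi)$. Take $\phi=\ell^\pi$, for which $\phi^2\le C\phi$. With $\gamma$ small, (2.2) and (2.3) give $\mathcal K\le C(\tilde m^*(\ell^\pi)+d^2)$. With $\gamma$ large, the last term of (2.2) is at most $\frac12\tilde m^*(\ell^\pi)$, so $\tilde m^*(\ell^\pi)\le C(\mathcal K+d^2)$. Applying Lemma 4 in both directions, we conclude that
$$\mathcal E_{\tilde\theta}(\pi)+d^2\ \asymp\ m^*(\ell^\pi)+d^2. \tag{2.4}$$
For $\tilde\theta=\theta$ this reads $\mathcal E_\theta(\pi)\asymp m^*(\ell^\pi)$. Substituting this into (2.4) proves the theorem. ∎

**Corollary 5 (Transfer of convergence rates).** *In the setting of Theorem 1, suppose an algorithm produces policies $\pi^{(i)}\in\mathcal A_M$ with $\mathcal E_\theta(\pi^{(i)})\le r_i$. Then $\mathcal E_{\tilde\theta}(\pi^{(i)})\le C(r_i+d(\theta,\tilde\theta)^2)$ for all $i$ and all targets.*

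**Remark 1.** Thus $\epsilon$-optimality transfers within a radius of order $\sqrt\epsilon$, as soon as $r_i$ is of order $\epsilon$. No continuity of the policies is needed, and the target may differ greatly from the source in regions that $m^*$ rarely visits. The initial laws may be point masses.

### 2.2 Transfer learning at any temperature

We now allow $\tau=0$, which covers deterministic feedback controls. Define
$$d_\infty(\theta,\tilde\theta)=\sup_{t,x,u}\frac{\Delta(t,x,u)}{1+|x|}+W_2(\nu,\tilde\nu).$$

**Theorem 6 (Hölder transfer).** *Let $\tau\ge0$ and $M<\infty$, and let $\theta$ satisfy Assumptions 1 and 2. There are $\kappa=\kappa(n,T,\lambda,\Lambda)\in(0,1)$ and $C$ such that, for every target $\tilde\theta$ and every $\pi\in\mathcal A_M$,*
$$\mathcal E_{\tilde\theta}(\pi)\le C\big(\mathcal E_\theta(\pi)^\kappa+d_\infty(\theta,\tilde\theta)\big).$$

Here Proposition 3 is replaced by a consequence of Krylov's estimates.

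**Lemma 7 (Comparison of occupation times).** *There are $\kappa\in(0,1)$ and $C$, depending only on $n,T,\lambda,\Lambda$, with the following property. If $X,\tilde X$ are elliptic processes started at points $x,\tilde x$, then for every Borel $0\le\phi\le1$,*
$$\mathbb E\int_0^T\phi(t,\tilde X_t)\,dt\le C\Big(\mathbb E\int_0^T\phi(t,X_t)\,dt\Big)^\kappa+C|x-\tilde x|^2 .$$

*Proof of Theorem 6.* The gaps are bounded on $\mathcal A_M$, so we may assume $d_\infty\le1$. Every controlled process of the target then has $\sup_t\mathbb E|X_t|\le C$, and hence $|m(\mathsf e)|\le Cd_\infty$.

Let $X$ and $\tilde X$ be the source and target states under $\pi$. Since $\mathcal K\ge0$ for every control, (2.1) gives
$$\mathcal E_{\tilde\theta}(\pi)\le\mathbb E\int_0^T\ell^\pi(t,\tilde X_t)\,dt+Cd_\infty,\qquad \mathcal E_\theta(\pi)=\mathbb E\int_0^T\ell^\pi(t,X_t)\,dt .$$
Condition on the initial points and apply Lemma 7. Then integrate against an optimal coupling of $\nu$ and $\tilde\nu$, and use Jensen's inequality. ∎

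## 3 Limits of transfer learning

**Example 1 (The orders in the model distance are optimal).** Let $n=1$ and $U=\{\pm1\}$, with $\varpi$ uniform. Take $a=1$, $b=f=0$, $g=\sin$ and $X_0=0$. In the target, change only the drift, to $\tilde b=\delta u$. Then $d^2=T\delta^2$ and $d_\infty=\delta$.

The uniform policy is optimal in the source and has target cost $0$. The constant policy with mean action $-y$ has target cost at most
$$-e^{-T}\sin(\delta yT)+\tau Ty^2 .$$
Take $y=c\delta$ if $\tau>0$, and $y=1$ if $\tau=0$. For small $\delta$, the target gap of the uniform policy is then at least $c'\delta^2$ in the first case and $c'\delta$ in the second.

The next result shows that Corollary 5 fails without regularization. Let $\tau=0$, $g=0$ and $U=[-1,1]^n\times[-1,1]^n\times[0,1]$, with actions $u=(v,w,z)$. For $0\le\delta\le1/4$, let $\theta_\delta$ be the model
$$b=0,\qquad a=\operatorname{diag}\big(\mathbf 1+\tfrac12v+\delta w\big),\qquad f=z,\qquad X_0=0 .$$
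Its coefficients do not depend on $(t,x)$, and $d_\infty(\theta_0,\theta_\delta)\le\sqrt n\,\delta$.

**Proposition 8 (Convergence rates can be lost).** *There are a dimension $n$ and $\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0)$ and every $\delta\in(0,1/4]$, some smooth deterministic policy $\pi$ satisfies*
$$\mathcal E_{\theta_0}(\pi)\le\epsilon,\qquad\mathcal E_{\theta_\delta}(\pi)\ge\epsilon^{9/10}.$$

**Remark 2.** Let $\delta\to0$ and then $\epsilon\to0$. This excludes every bound $\mathcal E_{\tilde\theta}\le C\mathcal E_\theta^\kappa+\omega(d_\infty)$ with $\kappa>9/10$ and $\omega(0+)=0$. We do not determine the best $\kappa$, or the smallest dimension in which the loss occurs.

**Remark 3.** Neither ellipticity nor the form of the cost can be dropped from Theorem 6.

- Take $n=1$, $U=[0,1]$, $\tau=0$, $a=b=g=0$, $f=u$ and $X_0=0$, with target drift $\tilde b=\delta$. The Lipschitz feedback $\min(1,|x|/\delta^2)$ is optimal in the source. Its target gap is at least $T-\delta$.
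- In the models $\theta_\delta$, let the cost be the bounded-Lipschitz distance from $\mathcal L(X)$ to $\mathcal L(\sqrt2W)$. The zero action has cost $0$ in every model. The policies in Step 4 of Section 4.5 have source costs tending to $0$. Their target costs tend to a positive number independent of $\delta$.

## 4 Proof of lemmas and propositions

### 4.1 Proof of Lemma 2

The Hamiltonian
$$\mathcal H(t,x,y,S)=\inf_{p\in\mathcal P(U)}\big\{a(t,x,p):S+b(t,x,p)\cdot y+f(t,x,p)+\tau H(p|\varpi)\big\}$$
satisfies the hypotheses of (A2). This gives $V$ with $\inf_p\ell=0$, and (2.1) is Itô's formula.

If $\tau=0$, then $q$ is uniformly continuous in $(t,x)$, uniformly in $u$. Hence there are piecewise constant policies with $\sup\ell^\pi$ arbitrarily small, and so $J_\theta^*=\nu(V(0,\cdot))$.

If $\tau>0$, the Gibbs variational formula gives
$$\mathcal H=-\tau\log\int e^{-(a:S+b\cdot y+f)/\tau}\,d\varpi .$$
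Thus $\int e^{-q/\tau}d\varpi=1$ and $\ell=\tau H(\cdot|\pi^*)$. This identifies $J_\theta^*$ and shows that $\pi^*$ is optimal. Under Assumption 3, $\mathcal H$ is smooth. Repeated Schauder estimates for difference quotients give $V\in C_b^\infty$, which implies the last assertion. ∎

### 4.2 Proof of Proposition 3

We first reduce to a torus. Use a cutoff to replace $(\bar a,\bar b)$ by $R$-periodic coefficients that agree with them on $[-R/4,R/4]^n$ and have bounds uniform in $R\ge1$. Project $X$ and the modified diffusion to $(\mathbb R/R\mathbb Z)^n$, identified with $[-R/2,R/2)^n$.

As $R\to\infty$, their marginals converge in total variation to those of $X$ and $Y$. The right side of the inequality converges by dominated convergence. By lower semicontinuity of entropy and Fatou's lemma, it suffices to work on the torus, with constants independent of $R$.

In this subsection, $a,b$ denote the smooth periodic coefficients, $\sigma=a^{1/2}$, and $L=a:D^2+b\cdot\nabla$. The transition operators $P_{t,r}$ have a smooth positive density $p(t,x;r,y)$ for $t<r$. We need three estimates for them.

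**Lemma 9 (Differential Harnack estimates).** *Let $w>0$ solve $\partial_tw=a:D^2w+b'\cdot\nabla w+c'w$ for $0<t\le T$, where $b',c'\in C_b^\infty$. Put $\varphi=\log w$ and $Q=|\sigma\nabla\varphi|^2$. For every $\epsilon\in(0,1]$,*
$$-\sigma D^2\varphi\,\sigma\preceq\big[\epsilon(2\partial_t\varphi-Q)+C_\epsilon/t\big]I, \tag{4.1}$$
*and*
$$Q\le(2n+1)\partial_t\varphi+C/t. \tag{4.2}$$
*If $c'=0$ and $w\le1$, then also*
$$Q\le C(1-\varphi)/t. \tag{4.3}$$

*Proof.* By shifting time and passing to the limit, we may assume that $w$ is smooth and positive up to $t=0$. We have
$$\partial_t\varphi=a:D^2\varphi+Q+b'\cdot\nabla\varphi+c'. \tag{4.4}$$
Let $\mathcal G=\partial_t-a:D^2-(2a\nabla\varphi+b')\cdot\nabla$. Write $\mathcal R$ for any term bounded in absolute value by $C(1+|\nabla\varphi|)(1+|\nabla\varphi|+|D^2\varphi|)$. Differentiating (4.4) gives
$$\mathcal G\,\partial_t\varphi=\mathcal R,\qquad \mathcal GQ=-2|\sigma D^2\varphi\,\sigma|^2+\mathcal R,$$
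$$\mathcal G\varphi_{kl}=2a^{ij}\varphi_{ik}\varphi_{jl}+\partial_ka^{ij}\varphi_{ijl}+\partial_la^{ij}\varphi_{ijk}+\mathcal R .$$
In $\mathcal GQ$, the two cubic terms $\pm2a^{kl}\varphi_l\,\partial_ka^{ij}\varphi_i\varphi_j$ have cancelled.

For vectors $z$ with $a^{-1}z\cdot z=1$, set
$$Z=-\varphi_{kl}z^kz^l+\epsilon(Q-2\partial_t\varphi).$$
Suppose $tZ$ has a positive maximum over $(t,x,z)$. Extend the maximizing $z$ to a local unit vector field for the metric $a^{-1}$, with $\partial_iz^k=-\Gamma^k_{im}z^m$ at the maximum point. Here $\Gamma$ denotes the Christoffel symbols. Normalizing the affine field with these derivatives gives such an extension, with uniformly bounded derivatives at that point.

There, the third-order terms in $\mathcal G(\varphi_{kl}z^kz^l)$ add up to
$$2z^mz^l\varphi_{jkl}\big(\partial_ma^{jk}+a^{ij}\Gamma^k_{im}+a^{ik}\Gamma^j_{im}\big),$$
which vanishes by metric compatibility. The term quadratic in $D^2\varphi$ is nonnegative. Therefore
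$$\mathcal GZ\le-\epsilon\lambda^2|D^2\varphi|^2+C_\epsilon(1+Q).$$
By (4.4), $Z+\epsilon Q/2\le C(1+|D^2\varphi|)$. Since $Z>0$, it follows that $\mathcal GZ\le-c_\epsilon Z^2+C_\epsilon$. At the maximum,
$$0\le\mathcal G(tZ)\le Z-c_\epsilon tZ^2+C_\epsilon t .$$
This bounds $tZ$ and proves (4.1). Taking the trace with $\epsilon=1$ and using (4.4) gives (4.2).

If $c'=0$, then $\mathcal G\varphi=-Q$. Also $\mathcal GQ\le C(1+Q)$. Hence $\mathcal G(tQ+A\varphi)\le C$ for a large constant $A$. Since $\varphi\le0$, the maximum principle gives (4.3). ∎

The lemma applies to the forward equation and, after reversing time, to the backward equation.

**Lemma 10 (Moments of the kernel derivatives).** *For all integers $j\ge2$,*
$$\Big(\int\Big(\frac{|\nabla_xp|+|D_x^2p|}{p}\Big)^jp(t,x;r,y)\,dy\Big)^{1/j}\le\frac{Cj}{r-t}.$$

*Proof.* For a set $E$ of positive measure, let $w(s,x)=P_{r-s,r}1_E(x)$ and $\varphi=\log w$. Fix $(s,x)$ and put $\varrho^2=s/(2-2\varphi(s,x))\le s/2$.

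By (4.3), $\sqrt{1-\varphi(s,\cdot)}$ is $Cs^{-1/2}$-Lipschitz. Hence $\varphi(s,\cdot)\le\varphi(s,x)+C$ on $B_\varrho(x)$. By (4.2), $\partial_s\varphi\ge-C/s$. Thus $w\le Cw(s,x)$ on $[s-\varrho^2,s]\times B_\varrho(x)$. The interior Schauder estimate gives
$$|\nabla w|+|D^2w|\le\frac Cs\,w\log\frac ew\qquad\text{at }(s,x).$$

Let $Z(y)=s\,\partial p/p$, where $\partial$ is a first or second derivative in $x$. Take $E=\{\pm Z>\alpha\}$. The last bound shows that $E$ has probability at most $e^{1-\alpha/C}$ under $p\,dy$. Integrating this tail proves the lemma. ∎

**Lemma 11 (Commutator estimate).** *For a constant symmetric matrix $k$, let $\mathcal T_s=(\sigma k\sigma)(s,\cdot):D^2$. For smooth $\psi$,*
$$|\nabla P_{t,r}\psi|\le C(P_{t,r}|\nabla\psi|^2)^{1/2},\qquad|\mathcal T_tP_{t,r}\psi-P_{t,r}\mathcal T_r\psi|\le C|k|\,(P_{t,r}|\nabla\psi|^2)^{1/2}.$$

*Proof.* Let $w(s,\cdot)=P_{s,r}\psi$. Differentiating $(\partial_s+L)w=0$ gives
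$$(\partial_s+L)|\nabla w|^2\ge\lambda|D^2w|^2-C|\nabla w|^2,\qquad(\partial_s+L)|D^2w|^2\ge-C(|D^2w|^2+|\nabla w|^2).$$
For small $c$, the function $Z=|\nabla w|^2+c(r-s)|D^2w|^2$ therefore satisfies $(\partial_s+L)Z\ge-CZ$. Hence $Z\le CP_{s,r}|\nabla\psi|^2$, which includes the first claim.

The commutator $[\partial_s+L,\mathcal T_s]$ is a spatial operator of order three with no zero-order term. So $(\partial_s+L)\mathcal T_sw=\operatorname{div}\Xi+\Xi_0$, where
$$|\Xi|+|\Xi_0|\le C|k|(|\nabla w|+|D^2w|)\le C|k|(r-s)^{-1/2}(P_{s,r}|\nabla\psi|^2)^{1/2}.$$
Apply (4.2) to $p(t,x;\cdot,\cdot)$, multiply by $p$, and integrate. This gives $\int|\nabla_yp|^2/p\,dy\le C/(s-t)$, and so
$$|P_{t,s}\operatorname{div}\Xi|\le C(s-t)^{-1/2}(P_{t,s}|\Xi|^2)^{1/2}.$$
The second claim follows from Duhamel's formula, because $\int_t^r(s-t)^{-1/2}(r-s)^{-1/2}ds$ is an absolute constant. ∎

*Proof of Proposition 3.* Put
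$$h_t=a_t-a(t,X_t),\quad\beta_t=b_t-b(t,X_t),\quad D_t=\mathbb E(|h_t|^2+|\beta_t|^2),\quad\mathcal D=\int_0^TD_t\,dt .$$
Follow $X$ until time $t$, and then the smooth diffusion until time $r>t$. The resulting density is
$$\rho_{t,r}(y)=\mathbb E\,p(t,X_t;r,y).$$
It is smooth and positive, and $\rho_{0,r}$ is the density of $Y_r$. By Itô's formula, for almost every $t$,
$$\partial_t\rho_{t,r}=\mathbb E[h_t:D_x^2p+\beta_t\cdot\nabla_xp]. \tag{4.5}$$
Let $F(t,r)=H(\rho_{t,r}|\rho_{0,r})$. We must bound the integral of $F$ along the diagonal $t=r$.

**Step 1: An early switch.** By (4.5), Jensen's inequality, Lemma 10 and the boundedness of $h$ and $\beta$,
$$\|\partial_t\rho_{t,r}^{1/j}\|_{L^j}=\frac1j\Big(\int\Big|\frac{\partial_t\rho_{t,r}}{\rho_{t,r}}\Big|^j\rho_{t,r}\Big)^{1/j}\le\frac{C\,D_t^{1/j}}{r-t},$$
with $C$ independent of $j\ge2$. For $\gamma\le1/2$, Hardy's inequality gives
$$\int_0^T\|\rho_{\gamma r,r}^{1/j}-\rho_{0,r}^{1/j}\|_{L^j}^j\,dr\le\int_0^T\Big(\frac Cr\int_0^{\gamma r}D_t^{1/j}dt\Big)^jdr\le C_1^j\gamma^{j-1}\mathcal D,$$
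where $C_1\ge1$ does not depend on $j$ or $\gamma$.

For $x>0$ we have
$$x\log x-x+1\le C\sum_{j\ge2}2^j|x^{1/j}-1|^j .$$
Indeed, for $x\le e^3$ the term $j=2$ suffices. For $x>e^3$, each term with $j\le\log x$ is at least $x$. Apply this with $x=\rho_{\gamma r,r}/\rho_{0,r}$, and fix $\gamma=1/(4C_1)$. Summing over $j$ yields
$$\int_0^TF(\gamma r,r)\,dr\le C\mathcal D. \tag{4.6}$$

**Step 2: Two dissipation identities.** Let $k_t=\sigma^{-1}h_t\sigma^{-1}$, with $\sigma$ evaluated at $(t,X_t)$. For fixed $(t,r)$, write $\rho=\rho_{t,r}$ and $\langle\cdot\rangle=\int\cdot\,\rho\,dy$. With $\sigma$ now evaluated at $(r,y)$, define
$$K=\frac{\mathbb E[k_t\,p(t,X_t;r,\cdot)]}{\rho},\qquad\psi=\log\frac\rho{\rho_{0,r}},$$
$$\xi=\sigma\nabla\log\rho,\qquad\zeta=\sigma\nabla\log\rho_{0,r},\qquad\eta=\xi-\zeta=\sigma\nabla\psi .$$
The matrix $K$ is a conditional expectation of $k_t$. Hence $|K|\le C$, $\langle|K|^2\rangle\le CD_t$, and $I+K\succeq c_0I$ with $c_0=\lambda/\Lambda$.

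Put $\mathcal I=\langle|\eta|^2\rangle$ and $G=\langle|\nabla K|^2\rangle$. As functions of $(r,y)$, each of $\rho$, $\rho_{0,r}$ and $K\rho$ solves the forward equation. Integration by parts gives
$$\partial_rF=-\mathcal I,\qquad\partial_r\langle|K|^2\rangle=-2\sum_{i,j}\langle|\sigma\nabla K_{ij}|^2\rangle .$$
In particular,
$$\int_t^TG(t,r)\,dr\le CD_t. \tag{4.7}$$

**Step 3: A differential inequality.** We claim that, for some $c\in(0,1)$,
$$\partial_tF\le(1-c)\,\mathcal I+C\,(G+D_t/r). \tag{4.8}$$
For a symmetric matrix field $N$ and a smooth function $\varphi$, integration by parts gives
$$\langle N:\sigma D^2\varphi\,\sigma\rangle=-\langle\xi\cdot N\sigma\nabla\varphi\rangle+O\big(\langle(|N|+|\nabla N|)|\nabla\varphi|\rangle\big). \tag{4.9}$$
By (4.5),
$$\partial_tF=\mathbb E[h_t:D^2P_{t,r}\psi(X_t)+\beta_t\cdot\nabla P_{t,r}\psi(X_t)].$$
Apply Lemma 11 pointwise with $k=k_t$, and then (4.9). We obtain
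$$\partial_tF\le\langle K:\sigma D^2\psi\,\sigma\rangle+C\sqrt{\mathcal ID_t}\le-\langle\xi\cdot K\eta\rangle+C\sqrt{\mathcal I(G+D_t)}. \tag{4.10}$$

Set $B=(2I+K)^{-1}$ and $N=KBK\succeq0$. Since $N-K=-2KB$, we have the pointwise relation
$$-\xi\cdot K\eta-\xi\cdot N\zeta=\eta\cdot B\eta-(K\xi+\eta)\cdot B(K\xi+\eta)\le\frac{|\eta|^2}{1+c_0}. \tag{4.11}$$

It remains to bound $\langle\xi\cdot N\zeta\rangle$. Let $\omega=\operatorname{tr}N$. Then $\omega\asymp|K|^2$ and $|\nabla N|\le C|K||\nabla K|$. Put
$$S=\sigma D^2(\log\rho_{0,r})\,\sigma,\qquad\mathsf E=\langle|K|(|K|+|\nabla K|)|\zeta|\rangle .$$
Applied to $\rho_{0,r}$, (4.1) and (4.4) give
$$-S\preceq\big[\epsilon(2\operatorname{tr}S+\tfrac32|\zeta|^2)+C_\epsilon/r\big]I .$$
Use (4.9), first with $N$ and then with $\omega I$:
$$\begin{aligned}
\langle\xi\cdot N\zeta\rangle&\le-\langle N:S\rangle+C\mathsf E\\
&\le\epsilon\big\langle\omega(-2\xi\cdot\zeta+\tfrac32|\zeta|^2)\big\rangle+C_\epsilon D_t/r+C\mathsf E\\
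&\le\epsilon\big\langle\omega(4|\eta|^2-\tfrac14|\zeta|^2)\big\rangle+C_\epsilon D_t/r+C\mathsf E .
\end{aligned}$$
By Young's inequality, $C\mathsf E\le\frac\epsilon4\langle\omega|\zeta|^2\rangle+C_\epsilon(G+D_t)$. Therefore
$$\langle\xi\cdot N\zeta\rangle\le C\epsilon\,\mathcal I+C_\epsilon(G+D_t/r).$$
Combining this with (4.10) and (4.11), and choosing $\epsilon$ small, proves (4.8).

**Step 4: Integration.** For small $s>0$, let $r_0=s/(1-\gamma)$ and
$$\mathcal F_s=\int_{r_0}^TF(r-s,r)\,dr .$$
This is finite, because $p$ is bounded above and away from zero when $r-t\ge s$.

We integrate (4.8) over the region $\{\gamma r\le t\le r-s,\ r\le T\}$. Since $\partial_rF=-\mathcal I$ and $F\ge0$,
$$\iint\mathcal I\le\int_{r_0-s}^{T-s}F(t,t+s)\,dt=\mathcal F_s .$$
Also $\iint D_t/r\le\mathcal D\log(1/\gamma)$. Together with (4.6) and (4.7), this gives
$$\mathcal F_s\le(1-c)\mathcal F_s+C\mathcal D .$$
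Thus $\mathcal F_s\le C\mathcal D$. As $s\to0$, the law $\rho_{r-s,r}\,dy$ converges weakly to $\mathcal L(X_r)$. Lower semicontinuity and Fatou's lemma complete the proof. ∎

### 4.3 Proof of Lemma 4

Let $w=P_{0,t}\phi(t,\cdot)$. On the torus, (4.3) gives $|\nabla w|\le Ct^{-1/2}w^{3/4}$. So $w^{1/4}$ is $Ct^{-1/2}$-Lipschitz, and letting $R\to\infty$ gives the same on $\mathbb R^n$. Since $w\le1$,
$$w(\tilde x)\le8w(x)+\min\big(1,\,C|x-\tilde x|^4/t^2\big).$$
The integral of the last term over $t>0$ is at most $C|x-\tilde x|^2$. Integrate against an optimal coupling of $\nu$ and $\tilde\nu$. ∎

### 4.4 Proof of Lemma 7

We first show that, for $R^2\le T$ and $y=x+Rz$,
$$\mathbb P(|X_{R^2}-y|\le R/2)\ge ce^{-C|z|^2}. \tag{4.12}$$
Let $\Psi(t,x)=t^{-\beta}e^{-\alpha|x|^2/t}$. Choose $\alpha$ large, and then $\beta$ large. Direct differentiation gives $\partial_t\Psi\le a:D^2\Psi+b\cdot\nabla\Psi$ for $t\le2T$, whenever $\lambda I\preceq a\preceq\Lambda I$ and $|b|\le\Lambda$.

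So for $k\ge1$, the process $\Psi(R^2+R^2/k-t,X_t-y)$ is a submartingale on $[0,R^2]$. It follows that
$$\mathbb P(|X_{R^2}-y|\le R/2)\ge(1+k)^{-\beta}e^{-\alpha|z|^2}-e^{-\alpha k/4}.$$
Taking $k$ to be a large multiple of $1+|z|^2$ proves (4.12).

Now cover $(0,T]\times\mathbb R^n$ by the cylinders
$$\mathcal C=[2R^2,3R^2]\times B_R(x+Rz),\qquad R^2=\tfrac T3(\tfrac23)^j,\quad j\ge0,\quad z\in n^{-1/2}\mathbb Z^n .$$
The cylinders with $R<|x-\tilde x|$ lie in $\{t\le3|x-\tilde x|^2\}$. Together they contribute at most $3|x-\tilde x|^2$.

Consider any other cylinder, and let $\bar\phi$ be the mean of $\phi$ over it. By (4.12) and the lower bound in (A3),
$$u:=\mathbb E\int_0^T\phi(t,X_t)\,dt\ge cR^2e^{-C|z|^2}\bar\phi^N .$$
The quantity $\mathbb E\int(\phi1_{\mathcal C})(t,\tilde X_t)\,dt$ is at most $CR^2\bar\phi^{1/(n+1)}$ by (A3). It is also at most $CR^2e^{-c|z|^2}$, by the exponential martingale inequality. Take the geometric mean of these two bounds. For $\kappa\le1/(2N(n+1))$ we obtain
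$$\mathbb E\int_0^T(\phi1_{\mathcal C})(t,\tilde X_t)\,dt\le CR^{2-2\kappa}e^{-(c/2-C\kappa)|z|^2}u^\kappa .$$
For small $\kappa$, the sum over $j$ and $z$ is at most $Cu^\kappa$. ∎

### 4.5 Proof of Proposition 8

The policy will amplify the difference between the two models through majority votes at successive scales.

Fix $\delta$. A feedback $\alpha=(v,w)\in C_b^\infty$ produces the diagonal $A^\alpha=\mathbf1+v/2$ in the source and $\tilde A^\alpha=A^\alpha+\delta w$ in the target. Let $X$ and $\tilde X$ be the corresponding states.

Call a pair $(A,\tilde A)$ of maps $[0,T]\times\mathbb R^n\to[1/4,2]^n$ *attainable* if, for every $\eta>0$, some such feedback satisfies
$$\Big|\mathbb E_{s,x}\int_s^t(A^\alpha-A)(r,X_r)\,dr\Big|+\Big|\mathbb E_{s,x}\int_s^t(\tilde A^\alpha-\tilde A)(r,\tilde X_r)\,dr\Big|\le\eta \tag{4.13}$$
for all $s\le t$ and $x$. Let $\mathcal S$ be the set of attainable constant pairs. It is closed, and it contains the pairs produced by constant actions.

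A *grid pair* is a pair that takes finitely many values and is constant on the cubes of a space-time grid, of some mesh $\ell$.

**Step 1: Limit laws.** Let a grid pair be attainable, and let $\eta\to0$ in (4.13). Expanding the square and using the Markov property gives
$$\mathbb E_{s,x}\Big|\int_s^t(A^\alpha-A)(r,X_r)\,dr\Big|^2\le C\eta .$$
The laws of $X-x$ are tight. Every limit is a continuous martingale whose coordinates have zero cross variations and quadratic variation rates in $[1/2,4]$. Such a process spends no time on the faces of the grid.

Hence, along convergent starting points, every limit solves the martingale problem for $\operatorname{diag}(A):D^2$. The same holds for $\tilde X$ and $\tilde A$. If the pair is periodic in $x$, the starting points need only converge modulo the period.

**Step 2: Pasting.** We show that every grid pair with values in $\mathcal S$ is attainable. On each cube, use a feedback that attains the value on that cube with tolerance $\eta$. Multiply by a smooth cutoff that vanishes near the faces and equals $1$ at distance at least $\varrho$ from them.

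The expected time spent within $2\varrho$ of the faces is $O(\varrho)$. For a spatial face, take a continuous $\ell$-periodic function $\omega\ge0$ of the relevant coordinate that equals $1$ on the strips and has mean $\bar\omega=O(\varrho)$. The bound follows from Itô's formula for a periodic solution of $\varphi''=\omega-\bar\omega$.

The remaining time is covered by intervals that start at distance at least $2\varrho$ from the faces and stop at distance $\varrho$. Each completed interval requires a space-time displacement of at least $\varrho$, so their expected number is $O(\varrho^{-2})$. By the strong Markov property and (4.13), each contributes at most $2\eta$ in conditional expectation. The total error is $O(\varrho+\eta\varrho^{-2})$, which can be made arbitrarily small.

Alternating two elements of $\mathcal S$ in time and letting $\ell\to0$ attains their midpoint. Hence $\mathcal S$ is convex.

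**Step 3: Amplification.** Let $n=2k$ with $k$ odd, and split the coordinates into two blocks of size $k$. Call $\gamma\in(0,1/4]$ *good* if $(\mathbf1,\mathbf1+y)\in\mathcal S$ for every $y$ supported in one block with $|y|_\infty\le\gamma$. Constant actions show that $\delta$ is good.

Let $\operatorname{Maj}(s)=\operatorname{sign}\sum_is_i$ on $\{\pm1\}^k$. Let $\mathsf M(\vartheta)$ be its expectation when the $s_i$ are independent with mean $\vartheta$. We claim that
$$\gamma\text{ is good}\quad\Longrightarrow\quad\Phi(\gamma):=\tfrac14\mathsf M(\gamma/3)\text{ is good}. \tag{4.14}$$

Name the blocks $\mathsf I,\mathsf J$ in either order. Fix $y\in[-1,1]^{\mathsf J}$, extended by zero, and put $\vartheta=\gamma/3$. For $s\in\{\pm1\}^{\mathsf I}$, consider the pair
$$A_i=1,\quad\tilde A_i=\frac1{1+\vartheta s_i}\quad(i\in\mathsf I),\qquad A_j=\tilde A_j=1+\tfrac14y_j\operatorname{Maj}(s)\quad(j\in\mathsf J).$$
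It is the midpoint of two elements of $\mathcal S$. One comes from the constant action $v=y\operatorname{Maj}(s)$, $w=0$. The other is $(\mathbf1,\mathbf1+y')$, where $y'$ is supported in $\mathsf I$ and $y_i'=-2\vartheta s_i/(1+\vartheta s_i)$, so that $|y_i'|\le\gamma$.

Set $s_i=(-1)^{\lfloor x_i/\ell\rfloor}$. By Step 2, the resulting grid pair is attainable. In the target limit of Step 1, the coordinates $i\in\mathsf I$ are independent one-dimensional diffusions with generators $(1+\vartheta s_i)^{-1}\partial_i^2$. Uniqueness and independence follow from time change and Knight's theorem.

Modulo $2\ell$, each of these diffusions has invariant density proportional to $1+\vartheta s_i$. It converges to that law on the time scale $\ell^2$, uniformly in the starting point. In equilibrium the $s_i$ are thus independent with mean $\vartheta$. The equilibrium mean of $\tilde A_i$ is $1$, and that of $\tilde A_j$ is $1+\Phi(\gamma)y_j$. In the source the $s_i$ have mean zero, and the equilibrium mean of $A$ is $\mathbf1$.

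Choose $\ell$ small and then $\eta$ small. The convergence in Step 1 is uniform, because the times and the starting point modulo $2\ell$ range over a compact set. Hence $(\mathbf1,\mathbf1+\Phi(\gamma)y)\in\mathcal S$, which proves (4.14).

The derivative $\mathsf M'(\vartheta)$ is a positive multiple of $(1-\vartheta^2)^{(k-1)/2}$. So $\Phi$ is increasing and concave, with $\Phi(0)=0$. By the law of large numbers, we can fix $k$ such that $\mathsf M(1/48)\ge1/2$. Then $\Phi(\gamma)\ge\min(2\gamma,1/8)$. After finitely many iterations starting from $\delta$, we find that $1/8$ is good.

**Step 4: Conclusion.** By Steps 1 and 3, there is a sequence of smooth feedbacks along which, in law,
$$X\to\sqrt2\,W,\qquad\tilde X^1\to\sqrt{9/4}\,W^1 .$$
Choose the last action component as $z=\chi(x_1-R)$, where $\chi$ is smooth and $1_{[1,\infty)}\le\chi\le1_{[0,\infty)}$. Both optimal costs are zero. By Gaussian tail estimates, the source and target gaps converge to
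$$\epsilon_1(R)=\exp\Big(-(1+o(1))\frac{R^2}{4T}\Big),\qquad\epsilon_2(R)=\exp\Big(-\big(\tfrac89+o(1)\big)\frac{R^2}{4T}\Big),$$
where $o(1)$ refers to $R\to\infty$. These limits are continuous in $R$ and do not depend on $\delta$.

For small $\epsilon$, choose $R$ with $\epsilon_1(R)=\epsilon/2$. Since $8/9<9/10$, we have $\epsilon_2(R)>\epsilon^{9/10}$. A sufficiently late feedback in the sequence gives the required policy. ∎

## Appendix: Preliminaries on uniformly elliptic diffusions

Besides linear Schauder theory and standard stochastic calculus, we use the following results.

**(A1) Weak existence** [7, Section 2.6]. An SDE with bounded Borel coefficients and a uniformly elliptic diffusion matrix has a weak solution for every initial law.

**(A2) Evans–Krylov theory** [8, 22]. Suppose that:

- $\mathcal H(t,x,y,S)$ is concave and uniformly Lipschitz in $(y,S)$, and uniformly elliptic in $S$;
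- $\mathcal H$ is Lipschitz in $(t,x)$ with constant $C(1+|y|+|S|)$;
- $\mathcal H(\cdot,\cdot,0,0)$ is bounded.

Then, for $g\in C_b^3$, the problem
$$\partial_tV+\mathcal H(t,x,\nabla V,D^2V)=0,\qquad V(T,\cdot)=g,$$
has a solution in $C_b^{1+\alpha/2,2+\alpha}([0,T]\times\mathbb R^n)$ for some $\alpha>0$. Its norm is bounded in terms of these data. See also [3, Section IV.4] and [19, Section 5] for the control setting.

**(A3) Krylov's occupation estimates.** There are $c,C,N>0$, depending only on $n,T,\lambda,\Lambda$, with the following property. Let $X$ be an elliptic process, let $3R^2\le T$, and put $\mathcal C=[2R^2,3R^2]\times B_R(y)$. Let $0\le\phi\le1$ be Borel, with mean $\bar\phi$ over $\mathcal C$. Then
$$cR^2\,\bar\phi^{\,N}\,\mathbb P(|X_{R^2}-y|\le R/2)\ \le\ \mathbb E\int_0^T(\phi1_{\mathcal C})(t,X_t)\,dt\ \le\ CR^2\,\bar\phi^{\,1/(n+1)} .$$
The upper bound is the scaled $L^{n+1}$ estimate of [7, Chapter 2]. The lower bound is the estimate of the time spent in space-time sets of small measure in [9, Section 3]; see also [10]. It is applied, conditionally on the past at time $R^2$, to the set $\{\phi\ge\bar\phi/2\}\cap\mathcal C$, whose relative measure is at least $\bar\phi/2$. The case $n=1$ follows by adding an independent Brownian coordinate.
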